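\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Regret in Contextual Dynamic Pricing\\ with a Budget of Observed Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dynamic pricing in which the seller sees $T$ purchase decisions and the exact valuations of only $m$ customers. Both the valuation model and the noise distribution are unknown. In the model of Gong, You and Zhang, with a valuation class of fixed complexity, we show that the minimax regret is $\min\{T^{2/3},T^{3/4}m^{-1/4}\}$ up to logarithmic factors. Thus $T^{1/3}$ valuations do not change the rate, and any polynomially larger number does. If each valuation has unit cost, the optimal total loss is of order $T^{3/5}$. Our algorithm allows general function classes and adaptively chosen contexts, and for additive valuations it allows arbitrary noise. It also covers non-additive models. For classes of metric entropy $H$, its regret $\tO(H^{1/2}T^{3/4}m^{-1/4})$ is worst-case optimal in all three parameters when $m\ge H^{2/3}T^{1/3}$. The algorithm uses valuations to carry past purchase decisions over to nearby prices, and it selects among candidate models with an exploration bonus that a wrong model cannot inflate.
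\end{abstract}

\section{Introduction}

A seller who posts a price normally learns only whether the customer buys. Exact valuations can sometimes be obtained from bids or surveys, but usually for a small share of customers. We ask how much these few observations are worth.

\citet{GYZ} analyze the two extreme cases for valuations $v^*(x)+\epsilon$, where $v^*$ lies in a class of statistical complexity $\rho$. With purchase feedback alone they obtain regret $\tO(\rho^{1/3}T^{2/3})$. When every valuation is observed, their guarantee stays at $T^{2/3}$ for Lipschitz noise and improves to $T^{3/5}$ under second-order smoothness. In their Section~5.4.2 they ask whether observing valuations lowers the minimax regret.

We answer this question for every number $m$ of observed valuations. The main difficulty is that $v^*$ cannot be estimated first. For example, at $m=\sqrt T$ the optimal regret is $T^{5/8}$. A method that substitutes an estimate $\hat v$ and pays $T\|\hat v-v^*\|_\infty$ needs accuracy $T^{-3/8}$. Regression reaches this accuracy only after $T^{3/4}$ valuations or uniformly random prices, and the seller can afford neither. We instead run one learner for each candidate model and aggregate their prices.

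\subsection{Contributions}

\textbf{The minimax rate for every budget.}
Under the assumptions of \citet{GYZ}, we attain regret $\tO(\min\{\rho^{1/3}T^{2/3},\rho^{1/2}T^{3/4}m^{-1/4}\})$ (Corollary~\ref{cor:oracle}). The dependence on $T$ and $m$ cannot be improved (Theorem~\ref{thm:lower}). For fixed $\rho$, their $T^{3/5}$ guarantee therefore needs only $T^{3/5}$ valuations and no smoothness.

\textbf{General models under mild assumptions.}
Theorem~\ref{thm:upper} permits adaptive contexts and valuations that depend on the noise through a general increasing map. Over such classes it is also optimal in the entropy $H$. For additive models, the noise may have atoms (Corollary~\ref{cor:atoms}). Table~\ref{tab:compare} compares the guarantees.

\textbf{Historical and costly valuations.}
The same rate holds when the valuations are past records from a market with i.i.d.\ contexts (Corollary~\ref{cor:records}). When valuations must be bought at unit cost, the optimal sum of regret and cost has order $H^{2/5}T^{3/5}$ (Corollary~\ref{cor:cost}).

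\begin{table}[ht]
\centering\small
\caption{Guarantees for Additive Valuations with Unknown Noise (Logarithms Omitted).}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Valuations & Regret & Assumptions\\
\midrule
\citet{TGMP} & $0$ & $T^{2/3}$ & linear, Lipschitz noise\\
\citet{XW26} & $0$ & $T^{2/3}$ & linear, i.i.d.\ contexts\\
\citet{GYZ} & $0$ & $\rho^{1/3}T^{2/3}$ & i.i.d.\ contexts, Lipschitz noise\\
\citet{GYZ} & $T$ & $T^{3/5}\vee\sqrt{\rho T}$ & as above, smooth revenue\\
\citet{GJL} & $T$ & $\sqrt T$ & linear, i.i.d.\ contexts\\
Corollary~\ref{cor:atoms} & $m\ge H^{2/3}T^{1/3}$ & $H^{1/2}T^{3/4}m^{-1/4}$ & entropy $H$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textbf{Note:} Linear models have fixed dimension. Only the main assumptions are listed.}
\end{table}

\subsection{Related Work}

\textbf{Dynamic pricing.}
The rate $T^{2/3}$ for purchase feedback goes back to \citet{KL}. Besides the works in Table~\ref{tab:compare}, \citet{XW22} apply exponential weights to contextual pricing, and \citet{GZMZ} obtain the minimax rate for linear valuations with smooth noise. Our hard instances follow the approach of these papers, which perturb a flat revenue curve. The addition is to choose the width of the perturbation so that it is hidden from both kinds of feedback.

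\textbf{Samples and pricing queries.}
For a single value distribution, \citet{HMR} and \citet{LSTW} determine how many samples and how many pricing queries, respectively, are needed to find a good price. The closest work is \citet{JTWZ}, who study how the two kinds of access substitute for each other in that setting. We claim no priority for the trade-off in the absence of contexts. Our subject is regret when an unknown contextual model must be learned as well. \citet{DLS}, also without contexts, attain full-feedback regret using menus of lotteries. They exploit the fact that intervals of small probability are cheap to estimate, and so do we.

\textbf{Online learning.}
Our aggregation step combines EXP4 \citep{ACFS} with label-efficient sampling \citep{CLS}, in the manner of a doubly robust estimator \citep{DLL}. Favoring base learners that receive little data is an idea from bandit model selection \citep{ALNS,FGMZ}. The demand forecaster adapts the net of \citet{KKM}. Fixing the label of each observation before its outcome is seen follows \citet{GYZ,GZMZ}.

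\subsection{Notation and organization}

We write $[n]=\{1,\dots,n\}$ and set $\sgn(0)=0$. An average over an empty set is zero. The notations $\tO$ and $\tilde\Theta$ suppress logarithmic factors, and $\mathcal N(\mathcal G,r)$ is the covering number of $\mathcal G$ at radius $r$ in the supremum norm. Throughout, $T\ge4$ and $1\le m\le T$.

Section~\ref{sec:model} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:regret} the upper and lower bounds. Section~\ref{sec:disc} derives the consequences. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

In round $t\in[T]$ the seller sees a context $x_t\in\mathcal X$, which may depend arbitrarily on earlier rounds. The customer has a valuation $v_t\in[0,1]$. The seller posts a price $p_t\ge0$, observes $y_t=\ind{v_t\ge p_t}$, and earns $p_ty_t$. She may then \emph{request} to see $v_t$. At most $m$ requests are allowed.

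Let $q_t(p)$ be the probability that $v_t\ge p$, given the earlier rounds and $x_t$. We abbreviate $q_t=q_t(p_t)$. Let $p_t^*$ maximize $\Rev_t(p)=pq_t(p)$, and define
\[
\Reg(T)=\sum_{t=1}^T\bigl(\Rev_t(p_t^*)-\Rev_t(p_t)\bigr).
\]

\begin{assumption}[Realizability]\label{asp:real}
The seller knows a class $\mathcal G$ of maps $g:\mathcal X\times[0,1]\to[-1,1]$, each strictly increasing in its second argument. There are an unknown $g^*\in\mathcal G$ and an unknown distribution function $F$ such that the residual $\epsilon_t=g^*(x_t,v_t)$ has law $F$, conditionally on the earlier rounds, on $x_t$, and on the seller's random draws in round $t$.
\end{assumption}

The \emph{additive model} $v_t=v^*(x_t)+\epsilon_t$, with $v^*$ in a class $\mathcal V$ of $[0,1]$-valued functions, is the case $g^*(x,v)=v-v^*(x)$. Multiplicative and location--scale models are further examples, after rescaling.

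\begin{assumption}[Lipschitz Continuity]\label{asp:lip}
$F$ is $L$-Lipschitz for some $L\le T$.
\end{assumption}

The constant $L$ enters neither the algorithm nor its bound. Under both assumptions, $q_t(p)=D(g^*(x_t,p))$ for $p\in[0,1]$, where $D=1-F$. We measure complexity by
\[
H=\ln\mathcal N(\mathcal G,T^{-2})+10\ln T .
\]
For bounded linear models in dimension $d_0$ we have $H=\cO(d_0\ln T)$. With $s_0$-sparse parameters, $H=\cO(s_0\ln(d_0T))$.

\section{The Algorithm}\label{sec:alg}

Suppose first that $g^*$ is known, and cut the range of the noise into $N$ cells of probability $1/N$. From $m$ valuations, demand differences within a cell can be estimated to about $1/\sqrt{Nm}$. Only one unknown level per cell remains, and purchases reveal these levels at regret $\sqrt{NT}$. Balancing $T/\sqrt{Nm}$ against $\sqrt{NT}$ gives $N\approx\sqrt{T/m}$. Accordingly, we set
\begin{equation}\label{eq:param}
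N=\bigl\lceil\sqrt{2T/m}\,\bigr\rceil,\qquad
\kappa=\min\bigl\{1,\sqrt{HN^3/T}\bigr\},\qquad
\eta=\frac{\kappa}{8N^2}.
\end{equation}
Note that $2\le N\le T$. The valuation $v_t$ is requested when an independent coin $Z_t\sim\mathrm{Ber}(N^{-2})$ equals one.

Prices lie in $\mathcal P=\{0,1/T,\dots,1\}$. We take a minimal $T^{-2}$-cover of $\mathcal G$ and round its values to $\mathcal U=T^{-2}\mathbb Z\cap[-1,1]$. This gives a finite set $\mathcal W$ of \emph{candidates}. For the analysis, fix $w^*\in\mathcal W$ with $\|w^*-g^*\|_\infty\le2T^{-2}$. Then
\begin{equation}\label{eq:round}
|q_t(p)-D(w^*(x_t,p))|\le 2/T\qquad\text{for all $t$ and all } p\in\mathcal P .
\end{equation}

\textbf{Overview of Algorithm Design.}
When $g^*$ is unknown, candidates disagree about the cells. Moreover, $w^*$ must learn from prices that were mostly chosen by others. Three components deal with this.
\begin{enumerate}
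\item \textbf{A common partition.} Rounds are grouped by a forecast of demand that all candidates share.
\item \textbf{Proposals and bonuses.} Each candidate proposes an optimistic price. It is scored by its revenue plus a bonus that compensates for its uncertainty.
\item \textbf{Aggregation.} Exponential weights select a proposal, using score estimates built from both kinds of feedback.
\end{enumerate}

\subsection{Data Partitioning by Forecast Demand}

Let $\mathcal F$ consist of the functions
\[
f(x,p)=\frac1N\sum_{k=1}^N\ind{w(x,p)\le\vartheta_k},\qquad w\in\mathcal W,\quad\vartheta\in(\mathcal U\cup\{-\infty\})^N .
\]
The forecast $\hat q_t(p)$ is the average of $f(x_t,p)$ over $f\in\mathcal F$, with weights proportional to $\exp\bigl(-\frac12\sum_{s<t}(f(x_s,p_s)-y_s)^2\bigr)$. The \emph{label} of price $p$ is $j_t(p)=\lfloor N\hat q_t(p)\rfloor\in\{0,\dots,N\}$. The past rounds with label $j$ and their confidence radius are
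\[
\Psi_t(j)=\{s<t:j_s(p_s)=j\},\qquad r_t(j)=\min\bigl\{1,\sqrt{H/|\Psi_t(j)|}\bigr\},
\]
with $r_t(j)=1$ if $\Psi_t(j)$ is empty.

\subsection{Proposals and Bonuses}

For $t\ge2$, candidate $w$ estimates $D$ from the requested valuations by
\[
\hat D_t^w(u)=\frac{N^2}{t-1}\sum_{s<t}Z_s\ind{w(x_s,v_s)\ge u}.
\]
Fix $t$, $w$ and $p\in\mathcal P$. Let $\avg{\cdot}$ denote the average over $s\in\Psi_t(j_t(p))$, let $r=r_t(j_t(p))$, and put
\[
u=w(x_t,p),\quad u_s=w(x_s,p_s),\quad
\hat\Delta_s=\hat D_t^w(u)-\hat D_t^w(u_s),\quad\sigma_s=\sgn(u_s-u).
\]
The sum $y_s+\hat\Delta_s$ carries the purchase decision of round $s$ over to the current price and context. Candidate $w$ proposes a price $p_t^w\in\mathcal P$ that maximizes
\begin{equation}\label{eq:ucb}
\UCB_t^w(p)=p\,\avg{y_s+\hat\Delta_s}+\frac\kappa2\avg{|\hat\Delta_s|}+r .
\end{equation}
Its \emph{score}, with all quantities evaluated at $p=p_t^w$, is
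\begin{equation}\label{eq:score}
G_t^w=p\,q_t(p)+\kappa\,\avg{\sigma_s(q_t(p)-y_s)}+3r .
\end{equation}
Thus $G_t^w=a_t^wq_t(p_t^w)+c_t^w$, where $a_t^w=p+\kappa\avg{\sigma_s}$ and $c_t^w=3r-\kappa\avg{\sigma_sy_s}$. Both coefficients are known to the seller, and $|a_t^w|\le2$, $|c_t^w|\le4$.

\begin{remark}[Why the Bonus Cannot Be Inflated]
The natural bonus is the confidence width in \eqref{eq:ucb}. However, a wrong candidate can have large $|\hat\Delta_s|$ even when the true demands are equal. In \eqref{eq:score}, a candidate supplies only the signs $\sigma_s$. Since $D$ is monotone, $w^*$ has the correct signs up to rounding and collects about $\kappa\avg{|q_t(p)-q_s|}$. Up to sampling error, no candidate can collect more than this at the same price. The amount is small whenever the forecasts are accurate.
\end{remark}

\subsection{Aggregation with Two Kinds of Feedback}

Let $\pi_t$ be the current distribution over candidates. Order the candidates by increasing proposed price, and assign them consecutive intervals $J_t^w\subset[0,1)$ of lengths $\pi_t(w)$. The seller draws $z_t$ uniformly from $[0,1)$ and follows the candidate $w_t$ whose interval contains $z_t$.

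Define $Y_t(z)=\ind{v_t\ge p_t^w}$ for $z\in J_t^w$. Cut $[0,1)$ into $N$ equal blocks. Let $Q(z)$ be the block containing $z$, and let $\bar Y_t(z)$ be the mean of $Y_t$ over $Q(z)$. Set
\[
A_t^w=\frac{Ny_t}{\pi_t(w)}\int_{J_t^w}\ind{z_t\in Q(z)}\,dz,\qquad
C_t^w=\frac{N^2Z_t}{\pi_t(w)}\int_{J_t^w}\bigl(Y_t(z)-\bar Y_t(z)\bigr)\,dz,
\]
and estimate the score by
\begin{equation}\label{eq:est}
\hat G_t^w=a_t^wA_t^w+a_t^wC_t^w+c_t^w .
\end{equation}
The purchase decision estimates the block means. The valuation, which is needed only when $Z_t=1$, corrects for variation within blocks. Because $Y_t$ is a nonincreasing indicator, at most one block needs a correction.

\begin{algorithm}[ht]
\caption{Dynamic Pricing with a Budget of Observed Valuations}\label{alg:main}
\begin{algorithmic}[1]
\Require horizon $T$, budget $m$, candidates $\mathcal W$, parameters \eqref{eq:param}
\For{$t=1,\dots,T$}
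\State Observe $x_t$ and compute the labels $j_t(p)$ for $p\in\mathcal P$
\State For each $w\in\mathcal W$, compute $p_t^w$, $a_t^w$ and $c_t^w$
\State Set $\pi_t(w)\propto\exp\bigl(\eta\sum_{s<t}\hat G_s^w\bigr)$ and draw $z_t$ and $Z_t$
\State Post $p_t=p_t^{w_t}$ and observe $y_t$
\State If $Z_t=1$, request $v_t$; if no budget is left, post price $0$ in all remaining rounds
\State Record round $t$ under label $j_t(p_t)$ and compute $\hat G_t^w$ for all $w$
\EndFor
\end{algorithmic}
\end{algorithm}

The lemmas below concern the algorithm run without the budget limit, which is restored in the proof of Theorem~\ref{thm:upper}. Let $\xi_t=8HN^2/(\kappa t)$.

\begin{lemma}\label{lem:conc}
There is an event $\Gamma$ of probability at least $1-1/T$ on which the following hold.
\begin{enumerate}
\item[(a)] For all $t$, $j$, $w\in\mathcal W$ and $u\in\mathcal U$, the averages of $y_s-q_s$ and of $\sgn(w(x_s,p_s)-u)(y_s-q_s)$ over $s\in\Psi_t(j)$ are at most $r_t(j)$ in absolute value.
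\item[(b)] For all $t\ge2$ and $u,u'\in\mathcal U$, with $\Delta=D(u)-D(u')$,
\[
\bigl|\hat D_t^{w^*}(u)-\hat D_t^{w^*}(u')-\Delta\bigr|\le\frac\kappa4|\Delta|+\xi_t .
\]
\end{enumerate}
\end{lemma}

\section{Regret Analysis}\label{sec:regret}

\subsection{Upper Bounds}

We split the regret of round $t$ into three parts:
\[
\Rev_t(p_t^*)-\Rev_t(p_t)=
\underbrace{\Rev_t(p_t^*)-G_t^{w^*}}_{\text{learning regret }\mathcal R_t^1}
+\underbrace{G_t^{w^*}-G_t^{w_t}}_{\text{aggregation regret }\mathcal R_t^2}
+\underbrace{G_t^{w_t}-\Rev_t(p_t)}_{\text{bonus regret }\mathcal R_t^3}.
\]
Put $R=\sqrt{HNT}+HN^2$. The choice of $\kappa$ gives
\begin{equation}\label{eq:balance}
HN^2/\kappa\le R\qquad\text{and}\qquad\kappa T/N\le R .
\end{equation}

\subsubsection{Learning Regret}
The bonus of $w^*$ covers its pricing errors, whichever prices were posted earlier.

\begin{lemma}\label{lem:learn}
On $\Gamma$, we have $\mathcal R_t^1\le6\xi_t$ for every $t$.
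\end{lemma}

\subsubsection{Aggregation Regret}
Although there may be $T+1$ distinct proposals, the estimates \eqref{eq:est} have second moment $\cO(N)$ under $\pi_t$.

\begin{lemma}\label{lem:agg}
$\E\sum_{t=1}^T\mathcal R_t^2\le13R$.
\end{lemma}

\subsubsection{Bonus Regret}
Only the bonuses of selected candidates enter the regret. The forecasts therefore need to be accurate only at posted prices, which online regression guarantees.

\begin{lemma}\label{lem:bonus}
$\E\bigl[\mathbb I_\Gamma\sum_{t=1}^T\mathcal R_t^3\bigr]\le(23+5\ln T)R$.
\end{lemma}

\subsubsection{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asp:real} and~\ref{asp:lip}, Algorithm~\ref{alg:main} makes at most $m$ requests and satisfies
\[
\E[\Reg(T)]\le C\Bigl(H^{1/2}T^{3/4}m^{-1/4}+\frac{HT}{m}\Bigr)\ln T
\]
for an absolute constant $C$. The first term dominates when $m\ge H^{2/3}T^{1/3}$.
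\end{theorem}

\subsection{Lower Bounds}

The lower bound holds for a better-informed seller. She starts with $m$ independent context--valuation records from the same market. She may also make $m$ requests in expectation, choosing each after seeing the purchase decision.

\begin{theorem}\label{thm:lower}
For each integer $\beta\ge1$ there are constants $c_\beta,L_\beta>0$ such that the following hold for all $T\ge L_\beta$ and $1\le m\le T$.
\begin{enumerate}
\item[(i)] Consider the additive model with known $v^*\equiv1/2$. For every policy there is a noise distribution such that
\[
\E[\Reg(T)]\ge c_\beta\min\bigl\{T^{\frac{\beta+1}{2\beta+1}},\,T^{3/4}m^{-1/4}\bigr\}.
\]
The noise has mean zero and lies in $[-1/4,1/4]$. The first $\beta$ derivatives of $F$ are bounded by $L_\beta$, and the optimal price is unique.
\item[(ii)] For each $d\in[T]$ there is a class $\mathcal G$ with $H=\cO(d\ln T)$ such that every policy has
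\[
\E[\Reg(T)]\ge c_1\min\bigl\{d^{1/3}T^{2/3},\,d^{1/2}T^{3/4}m^{-1/4}\bigr\}
\]
for some $g^*\in\mathcal G$. The contexts are i.i.d., and $F$ is known and $L_1$-Lipschitz.
\end{enumerate}
\end{theorem}

By part (ii), Theorem~\ref{thm:upper} is optimal in $H$, $T$ and $m$ jointly, up to logarithmic factors, for $m\ge H^{2/3}T^{1/3}$. The class in part (ii) is not additive.

\subsubsection{Sketch of Construction}

Start from a revenue curve that is flat on an interval. Divide the interval into $K$ cells and add a bump of height $h$ to one of them. A purchase decision carries information of order $h^2$, and only when the price lies in that cell. Purchases therefore miss the bump if $h^2T/K$ is small. The bump changes the density by order $hK$ on a set of length $1/K$, so valuations miss it if $h^2Km$ is small. The largest height that meets both conditions is $h\approx(mT)^{-1/4}$, at $K\approx\sqrt{T/m}$. Monotonicity and smoothness also require $hK^\beta$ to be small, which produces the other term of the minimum.

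\section{Discussions}\label{sec:disc}

\subsection{Additive Valuation Models}

In the additive model, a small random discount smooths the noise at negligible cost.

\begin{corollary}\label{cor:atoms}
In the additive model, the bound of Theorem~\ref{thm:upper} is attainable for every noise distribution, without Assumption~\ref{asp:lip}.
\end{corollary}

We now turn to the setting of \citet[Assumptions 1--4]{GYZ}, with price bound $1$. Contexts are i.i.d. The noise has mean zero, is bounded by $B_\epsilon$, and has an $L$-Lipschitz distribution function. Members of $\mathcal V$ take values in $[B_\epsilon,1-B_\epsilon]$. For any $v^*\in\mathcal V$, an oracle maps $n$ i.i.d.\ pairs $(x,y)$ with $y\sim\mathrm{Ber}(v^*(x))$ to an estimate satisfying $\|\hat v-v^*\|_\infty\le\sqrt{\rho_{\mathcal V}(\delta)/n}$ with probability at least $1-\delta$. Let $\rho=\max\{1,\rho_{\mathcal V}(1/T)\}$. Their Theorem~1 gives expected regret $\tO(\rho^{1/3}T^{2/3})$ without any valuations.

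\begin{corollary}\label{cor:oracle}
In this setting $H=\cO(\rho\ln T)$, and some policy with at most $m$ requests has
\[
\E[\Reg(T)]=\tO\bigl(\min\{\rho^{1/3}T^{2/3},\ \rho^{1/2}T^{3/4}m^{-1/4}\}\bigr).
\]
The constants depend only on $L$ and $B_\epsilon$.
\end{corollary}

The instances of Theorem~\ref{thm:lower}(i) belong to this setting. For bounded $\rho$, the worst-case minimax regret is therefore $\tilde\Theta(\min\{T^{2/3},T^{3/4}m^{-1/4}\})$.

\subsection{Additional Smoothness}

Consider linear valuations of fixed dimension and a $\beta$-H\"older distribution function $F$ with known smoothness parameters. \citet{GZMZ} attain regret $\tO(T^{(\beta+1)/(2\beta+1)})$ from purchases alone. Taking the better of their policy and ours matches Theorem~\ref{thm:lower}(i) for every integer $\beta\ge1$. The gains from smoothness and from valuations therefore do not compound. Valuations begin to help at $m\approx T^{(2\beta-1)/(2\beta+1)}$, and beyond that point smoothness no longer affects the rate.

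For $\beta=2$, our instances have bounded $\Rev_t''$ and an interior optimal price. They thus satisfy the second-order smoothness condition of \citet[Assumption~5]{GYZ}. Even under that condition, $T^{3/5}$ valuations cannot give regret $o(T^{3/5})$.

\subsection{Historical and Costly Valuations}

Algorithm~\ref{alg:main} requests valuations by independent coin flips, so it needs no control over who reveals them. Past records serve equally well.

\begin{corollary}\label{cor:records}
Suppose the contexts are i.i.d.\ and the seller holds $m$ independent records $(x,v)$ from the same market. Then the bounds of Theorem~\ref{thm:upper} and Corollaries~\ref{cor:atoms} and~\ref{cor:oracle} are attainable without requests.
\end{corollary}

\begin{corollary}\label{cor:cost}
Suppose requests are unlimited but each costs one unit of revenue, and $H\le T$. Under Assumptions~\ref{asp:real} and~\ref{asp:lip}, some policy has expected regret plus cost $\tO(H^{2/5}T^{3/5})$. This is worst-case optimal up to logarithmic factors. A loss of $\Omega(T^{3/5})$ is unavoidable even in the additive model with known $v^*$.
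\end{corollary}

For comparison, purchases alone give $T^{2/3}$. Learning a price from $m$ valuations alone leaves a revenue error of order $m^{-1/2}$ \citep{HMR}, and $\min_m(m+T/\sqrt m)$ again has order $T^{2/3}$. The improvement requires both kinds of feedback.

\section{Conclusion}

We determined how the minimax regret of contextual pricing falls from $T^{2/3}$ to $\sqrt T$ as valuations become available. Three matters are not settled here. First, our lower bound shows that the factor $H^{1/2}$ is necessary only for non-additive classes, and additive classes may admit a better dependence. Second, for non-additive classes our bounds do not meet when $m<H^{2/3}T^{1/3}$. Third, the algorithm enumerates covers and is not computationally efficient, unlike the oracle-based method of \citet{GYZ}.

\appendix
\part*{Appendix}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:alg}}

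We use two standard inequalities for a sum $M$ of $n$ martingale differences.
\begin{itemize}
\item \emph{Azuma--Hoeffding.} If each difference lies, given the past, in an interval of length one, then $\Pb(|M|>\sqrt{nH})\le2e^{-2H}$.
\item \emph{\citet{Fr}.} If the differences are bounded by one in absolute value and their conditional variances sum to at most $V$, then $\Pb(|M|>\sqrt{2VH}+2H/3)\le2e^{-H}$.
\end{itemize}
Note that $|\mathcal U|+1\le T^3$, $e^{-H}\le T^{-10}/|\mathcal W|$, and $\xi_t\ge400/T$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(a) Fix $j$, $w$, $u$ and $n\in[T]$. The label $j_s(p_s)$ and the sign of $w(x_s,p_s)-u$ are determined before $v_s$ is drawn. Take the terms $\sgn(w(x_s,p_s)-u)(y_s-q_s)$ over the first $n$ rounds with label $j$, padded with zeros if there are fewer. They are martingale differences to which Azuma--Hoeffding applies. The same holds with the sign replaced by $1$. A union bound gives total failure probability at most
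\[
(N+1)\,T\,(|\mathcal W||\mathcal U|+1)\cdot2e^{-2H}\le4T^{-15}.
\]
The averages are also trivially bounded by $1$.

(b) Assume $u<u'$, so that $\Delta\ge0$. Let $X_s=Z_s\ind{u\le w^*(x_s,v_s)<u'}$ and $n=(t-1)/N^2$. Then
\[
\hat\Delta:=\hat D_t^{w^*}(u)-\hat D_t^{w^*}(u')=\frac1n\sum_{s<t}X_s .
\]
We have $|w^*(x_s,v_s)-\epsilon_s|\le2T^{-2}$, and $F$ is $T$-Lipschitz. Hence the conditional mean of $N^2X_s$ is within $4/T$ of $\Delta$. The conditional variances of the $X_s$ therefore sum to at most $n(\Delta+4/T)$. By Freedman's inequality and the AM--GM inequality, with probability at least $1-2e^{-H}$,
\begin{align*}
|\hat\Delta-\Delta|
&\le\frac4T+\sqrt{\frac{2H(\Delta+4/T)}{n}}+\frac{2H}{3n}\\
&\le\frac4T+\frac\kappa4\Bigl(\Delta+\frac4T\Bigr)+\frac{2H}{\kappa n}+\frac{2H}{3n}
\le\frac\kappa4\Delta+\frac{4H}{\kappa n}.
\end{align*}
The last step uses $5/T\le H/(\kappa n)$. For $t\ge2$ we have $4H/(\kappa n)\le\xi_t$. A union bound over $t$, $u$ and $u'$ gives failure probability at most $T^7e^{-H}\le T^{-3}$.
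\end{proof}

\subsection{Proofs for Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Take $w=w^*$. For any $p\in\mathcal P$, let $G(p)$ be the right side of \eqref{eq:score}, and write $q=q_t(p)$. We claim that
\begin{equation}\label{eq:sandwich}
pq-2\xi_t\le\UCB_t^{w^*}(p)\le G(p)+3\xi_t .
\end{equation}
If $\Psi_t(j_t(p))$ is empty, then $\UCB_t^{w^*}(p)=1$ and $G(p)=pq+3$, so the claim holds.

Otherwise let $\Delta_s=D(u)-D(u_s)$ and $\bar\Delta=\avg{|\Delta_s|}$. By \eqref{eq:round}, $|q-q_s-\Delta_s|\le4/T$. We have the identity
\begin{align*}
\UCB_t^{w^*}(p)-\Bigl(pq+\frac\kappa2\bar\Delta+r\Bigr)
={}&p\avg{y_s-q_s}+p\avg{q_s+\Delta_s-q}\\
&+p\avg{\hat\Delta_s-\Delta_s}+\frac\kappa2\avg{|\hat\Delta_s|-|\Delta_s|}.
\end{align*}
By Lemma~\ref{lem:conc}, the right side has absolute value at most
\[
r+\frac4T+\frac32\Bigl(\frac\kappa4\bar\Delta+\xi_t\Bigr)\le r+\frac\kappa2\bar\Delta+2\xi_t .
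\]
Hence
\[
pq-2\xi_t\le\UCB_t^{w^*}(p)\le pq+\kappa\bar\Delta+2r+2\xi_t .
\]
Since $D$ is nonincreasing, $\sigma_s\Delta_s=|\Delta_s|$. Lemma~\ref{lem:conc}(a) then gives
\[
G(p)=pq+\kappa\avg{\sigma_s(q-q_s)}+\kappa\avg{\sigma_s(q_s-y_s)}+3r\ge pq+\kappa\bar\Delta-\frac4T+2r .
\]
This proves \eqref{eq:sandwich}.

Round $p_t^*$ down to $\tilde p\in\mathcal P$, which loses at most $1/T$ in revenue. Since $p_t^{w^*}$ maximizes the index,
\[
G_t^{w^*}\ge\UCB_t^{w^*}(p_t^{w^*})-3\xi_t\ge\UCB_t^{w^*}(\tilde p)-3\xi_t\ge\Rev_t(p_t^*)-\frac1T-5\xi_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Condition on the earlier rounds, $x_t$ and $v_t$. The draws $z_t$ and $Z_t$ keep their laws, and $y_t=Y_t(z_t)$. For every $z$,
\[
\E\bigl[Ny_t\ind{z_t\in Q(z)}\bigr]=\bar Y_t(z),\qquad\E[N^2Z_t]=1 .
\]
Thus $A_t^w+C_t^w$ has conditional mean $\ind{v_t\ge p_t^w}$. Averaging over $v_t$ shows that $\hat G_t^w$ is unbiased for $G_t^w$.

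By Jensen's inequality on each interval $J_t^w$,
\begin{align*}
\sum_w\pi_t(w)(A_t^w)^2&\le N^2\int_0^1\ind{z_t\in Q(z)}\,dz=N,\\
\sum_w\pi_t(w)(C_t^w)^2&\le N^4Z_t\int_0^1(Y_t-\bar Y_t)^2\,dz\le\frac{N^3Z_t}{4}.
\end{align*}
The last inequality holds because $Y_t$ is constant on all blocks but at most one, where its variance is at most $1/4$. Therefore
\[
\E\sum_w\pi_t(w)(\hat G_t^w)^2\le3(4N+N+16)\le40N .
\]
Also $|\hat G_t^w|\le2N+2N^2+4\le8N^2$, so $\eta|\hat G_t^w|\le1$.

Let $W_t=\sum_w\exp(\eta\sum_{s<t}\hat G_s^w)$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives
\[
\ln\frac{W_{t+1}}{W_t}\le\eta\sum_w\pi_t(w)\hat G_t^w+\eta^2\sum_w\pi_t(w)(\hat G_t^w)^2 .
\]
On the other hand, $\ln(W_{T+1}/W_1)\ge\eta\sum_t\hat G_t^{w^*}-H$. Sum over $t$, take expectations, and use $w_t\sim\pi_t$ and \eqref{eq:balance}:
\[
\E\sum_t\mathcal R_t^2\le\frac H\eta+40\eta NT=\frac{8HN^2}{\kappa}+\frac{5\kappa T}{N}\le13R .\qedhere
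\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
\emph{Step 1: forecast errors.} Let $e_t=|\hat q_t(p_t)-q_t|$. Define $f^*\in\mathcal F$ by $w=w^*$ and $\vartheta_k=\max\{u\in\mathcal U:D(u)\ge k/N\}$, with $\max\emptyset=-\infty$. Then $f^*(x,p)=\lfloor ND(w^*(x,p))\rfloor/N$. By \eqref{eq:round} and $N\le T$, we get $|f^*(x_t,p_t)-q_t|\le3/N$.

For $y\in\{0,1\}$, the map $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$. In round $t$, the total weight of the forecaster is thus multiplied by at most $e^{-(\hat q_t(p_t)-y_t)^2/2}$. Comparing the final total weight with the weight of $f^*$ gives
\[
\sum_t(\hat q_t(p_t)-y_t)^2-\sum_t(f^*(x_t,p_t)-y_t)^2\le2\ln|\mathcal F|\le2NH .
\]
Since $y_t$ has conditional mean $q_t$, it follows that $\E\sum_te_t^2\le9T/N^2+2NH$. By Cauchy--Schwarz and \eqref{eq:balance},
\begin{equation}\label{eq:forecast}
\kappa\,\E\sum_te_t\le\frac{3\kappa T}{N}+\sqrt{2NHT}\le5R .
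\end{equation}

\emph{Step 2: bonuses.} Write $j_t=j_t(p_t)$, and let $\avg{\cdot}$ be the average over $s\in\Psi_t(j_t)$. Lemma~\ref{lem:conc}(a) holds for all candidates, so on $\Gamma$,
\[
\mathcal R_t^3\le\kappa\avg{|q_t-q_s|}+4r_t(j_t).
\]
Rounds with the same label satisfy $|q_t-q_s|\le e_t+e_s+1/N$. A fixed $e_s$ enters later averages with weights $1/n$ for distinct $n\le T$, and these weights sum to at most $1+\ln T$. Hence
\[
\sum_t\avg{|q_t-q_s|}\le\frac TN+(2+\ln T)\sum_te_t .
\]
If label $j$ is used $n_j$ times, its radii sum to at most $1+2\sqrt{Hn_j}$. Thus
\[
\sum_tr_t(j_t)\le N+1+2\sqrt{H(N+1)T}\le3R .
\]
Together with \eqref{eq:balance} and \eqref{eq:forecast}, this gives the bound $R+5(2+\ln T)R+12R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $|G_t^w|\le6$, so $\mathcal R_t^1+\mathcal R_t^3\le14$. The complement of $\Gamma$ thus contributes at most $14$ to the expected sum of these terms. By \eqref{eq:balance}, $\sum_t6\xi_t\le48(1+\ln T)R$. Lemmas~\ref{lem:learn}--\ref{lem:bonus} now give expected regret $\cO(R\ln T)$ without the budget limit.

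The sum $\sum_tZ_t$ is binomial with mean at most $m/2$. By the Chernoff bound, it exceeds $m$ with probability at most $e^{-m/6}$. The limit therefore adds at most $Te^{-m/6}\le6T/m$. Substituting $N\le3\sqrt{T/m}$ into $R$ completes the proof.
\end{proof}

\subsection{Proofs for Lower Bounds}

We prove both parts of Theorem~\ref{thm:lower} together. Fix $\beta$ and $d\in[T]$. Below, $C$ denotes constants depending only on $\beta$. Set
\[
K=\Bigl\lceil8\min\bigl\{(T/d)^{\frac1{2\beta+1}},\sqrt{T/m}\bigr\}\Bigr\rceil,\qquad h=c\sqrt{Kd/T},
\]
where $c>0$ is small and depends only on $\beta$. The minimum is at least $1$, so $K\ge8$ and $K$ is at most nine times the minimum. Consequently,
\begin{equation}\label{eq:small}
hK^\beta\le9^{\beta+1/2}c,\qquad\frac{h^2T}{dK}=c^2,\qquad\frac{h^2Km}{d}\le81c^2 .
\end{equation}

\subsubsection{Construction of Valuation Distributions}

Let $M$ be the convolution of $p\mapsto\max\{p,1/3\}$ with an even $C^\infty$ density supported on $[-1/60,1/60]$. Then $M$ is nondecreasing and $M(p)\ge\max\{p,1/3\}$. It equals $1/3$ for $p\le19/60$ and equals $p$ for $p\ge0.35$. Let $\chi$ be a nonincreasing $C^\infty$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[0.04,\infty)$.

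For $b\in[0.5,0.7]$, the function $\chi(p-b)/(3M(p))$ is a smooth survival function of a law on $[1/4,3/4]$. Its mean is at most $(1+\ln1.62)/3<1/2$ at $b=0.5$. It is at least $19/60+(\ln2)/3>1/2$ at $b=0.7$. Choose $b$ so that the mean is $1/2$, and call the resulting function $S_0$. Then $pS_0(p)\le1/3$ everywhere, with equality on $I=[2/5,1/2]$. On $I$, we have $S_0\in[2/3,5/6]$, and the density $f_0$ is at least $4/3$.

Fix a $C^\infty$ function $\phi$ with compact support in $(0,1)$, such that $\int\phi=0$, $|\phi|\le1$, and $\phi=1$ at exactly one point. Let $\theta(p)=\ln(5p/2)/\ln(5/4)$, which maps $I$ onto $[0,1]$. For $l\in[K]$, put $I_l=\{p\in I:l-1<K\theta(p)<l\}$ and
\[
S_l(p)=S_0(p)+\frac hp\,\phi\bigl(K\theta(p)-l+1\bigr)\ind{p\in I_l}.
\]
For $j\le\beta$, the $j$-th derivative of $S_l-S_0$ is bounded by $ChK^j$. By \eqref{eq:small}, for small $c$ the function $S_l$ is a survival function whose density $f_l$ is at least $1$ on $I$. Its first $\beta$ derivatives are bounded by a constant $L_\beta$, and $S_l\in[2/3,5/6]$ on $I$.

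Since $d\theta$ is proportional to $dp/p$, the perturbation integrates to zero, so the mean remains $1/2$. The revenue $pS_l(p)$ has a unique maximizer, with value $1/3+h$. It is at most $1/3$ outside $I_l$.

\subsubsection{Construction of Instances}

Contexts are i.i.d.\ uniform on $[d]$. In instance $k\in[K]^d$, the valuation at context $i$ has survival function $S_{k_i}$. For $d=1$, these are additive instances with all the properties listed in part (i).

For part (ii), let $\gamma_l$ equal $(S_0|_I)^{-1}\circ S_l$ on $I$ and the identity elsewhere. It is strictly increasing and maps the law $S_l$ to the law $S_0$. With $g_k(i,v)=\gamma_{k_i}(v)-1/2$, the residual therefore has the same known law in every context and every instance. The class $\mathcal G=\{g_k\}$ has $K^d$ members, so $H=\cO(d\ln T)$.

\subsubsection{Information Bounds}

We bound Kullback--Leibler divergences by $\chi^2$-divergences. For a purchase decision at price $p$,
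\[
\KL\bigl(\mathrm{Ber}(S_0(p))\,\|\,\mathrm{Ber}(S_l(p))\bigr)\le\frac{(5h/2)^2}{5/36}\ind{p\in I_l}=45h^2\ind{p\in I_l}.
\]
For a valuation, since $I_l$ has length at most $1/K$,
\[
\KL(f_0\|f_l)\le\int_{I_l}\frac{(f_0-f_l)^2}{f_l}\le Ch^2K .
\]
A requested valuation is already known to lie in $E=[p,\infty)$ or in $E=(-\infty,p)$. If $E$ does not meet $I$, the two conditional laws coincide. Otherwise $E$ has probability at least $1/6$ under $f_0$. The chain rule then bounds the conditional divergence by $6\KL(f_0\|f_l)$. Every request thus contributes at most $Ch^2K$.

\subsubsection{Completing the Lower Bound Proof}

Regard the policy as a deterministic function of its observations and an independent random seed. Let $p_t(i)$ be the price it would post in round $t$ if $x_t=i$, and put
\[
\nu_{i,l}=\frac1T\sum_{t=1}^T\ind{p_t(i)\in I_l}.
\]
Since $x_t$ is uniform and independent of the past, in instance $k$ we have
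\begin{equation}\label{eq:gap}
\E_k[\Reg(T)]\ge\frac{hT}{d}\sum_{i=1}^d\bigl(1-\E_k[\nu_{i,k_i}]\bigr).
\end{equation}

Fix $i$ and all coordinates of $k$ other than $k_i$. Define a truncated policy that follows the given one until it is about to exceed $8m/d$ requests at context $i$. From then on it posts price $0$ and makes no requests. Let $\Pb'_l$ be the law of its seed and observations when context $i$ has survival function $S_l$, for $l\in\{0,\dots,K\}$. In expectation, $m/d$ of the initial records have context $i$. The chain rule gives
\[
\KL(\Pb'_0\|\Pb'_l)\le45h^2\,\frac Td\,\E'_0[\nu_{i,l}]+Ch^2K\,\frac md .
\]
Because $\sum_l\nu_{i,l}\le1$, \eqref{eq:small} shows that the average of these divergences over $l\in[K]$ is at most $Cc^2$. By the inequalities of Pinsker and Jensen, for small $c$,
\[
\frac1K\sum_{l=1}^K\E'_l[\nu_{i,l}]\le\frac1K+\sqrt{Cc^2/2}\le\frac14 .
\]

Let $m_i$ be the number of requests that the original policy makes at context $i$. The two policies agree unless $m_i>8m/d$. Since $\sum_i\E_k[m_i]\le m$, Markov's inequality gives $d^{-1}\sum_i\Pb_k(m_i>8m/d)\le1/8$ for every $k$. The average of $\E_k[\nu_{i,k_i}]$ over $i$ and $k$ is therefore at most $3/8$. By \eqref{eq:gap}, some instance has
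\[
\E_k[\Reg(T)]\ge\frac58hT\ge c\min\Bigl\{d^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}},\ d^{1/2}T^{3/4}m^{-1/4}\Bigr\}.
\]
Taking $d=1$ proves part (i), and taking $\beta=1$ proves part (ii). \qed

\subsection{Proofs for Section~\ref{sec:disc}}

\begin{proof}[Proof of Corollary~\ref{cor:atoms}]
Draw $\tau_t$ independently and uniformly from $[0,2/T]$. Run Algorithm~\ref{alg:main} on the market with valuations $v'_t=(v_t+\tau_t)/2\in[0,1]$. This market is additive with class $\mathcal V/2$, whose covering number is no larger. Its noise $(\epsilon_t+\tau_t)/2$ has density at most $T$, so Theorem~\ref{thm:upper} applies.

When the algorithm chooses $p'$, post $\max\{2p'-\tau_t,0\}$. A sale occurs exactly when $v'_t\ge p'$, and a request reveals $v'_t$. The expected revenue is at least $2\Rev'_t(p')-2/T$. Moreover, $2\Rev'_t(p/2)\ge\Rev_t(p)$ for every $p$. Hence $\E[\Reg(T)]\le2\E[\Reg'(T)]+2$.
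\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Let $\mathcal S\subset\mathcal V$ be a finite set contained in a ball of radius $r\le1$, with pairwise distances greater than $r/2$. From $n=\lceil16\rho/r^2\rceil$ samples, the oracle has error at most $r/4$ with probability at least $1/2$. In that case it identifies the true member of $\mathcal S$. The divergence between the sample laws of two members is at most
\[
\frac{n(2r)^2}{B_\epsilon(1-B_\epsilon)}\le\frac{136\rho}{B_\epsilon}.
\]
Fano's inequality gives $\frac12\ln|\mathcal S|\le\ln2+136\rho/B_\epsilon$. A maximal such set covers the part of $\mathcal V$ in the ball at radius $r/2$. Halving the radius from $1$ down to $T^{-2}$ yields $H=\cO(\rho\ln T)$.

If $m\ge\rho^{2/3}T^{1/3}$, then $\rho T/m\le\rho^{1/2}T^{3/4}m^{-1/4}\le\rho^{1/3}T^{2/3}$, and Corollary~\ref{cor:atoms} gives the bound. Otherwise the minimum equals $\rho^{1/3}T^{2/3}$, and we use Theorem~1 of \citet{GYZ}.
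\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:records}]
When $Z_t=1$, read the next unused record $(x',v')$ instead of making a request. Use it in place of $(x_t,v_t)$ in the estimates $\hat D^w$. In \eqref{eq:est}, replace the term $a_t^wC_t^w$ by the value it would take if round $t$ had context $x'$ and valuation $v'$.

Given the earlier rounds, the record has the same law as $(x_t,v_t)$, and $\pi_t$ is fixed. Thus $\hat G_t^w$ and $G_t^w$ still have the same conditional mean given the earlier rounds. In the proof of Lemma~\ref{lem:agg}, the three terms of \eqref{eq:est} were bounded separately, so the range and second-moment bounds are unchanged. The proofs of the other lemmas apply as written. For Corollary~\ref{cor:atoms}, transform each record with its own independent $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
For the upper bound, apply Theorem~\ref{thm:upper} with $m=\lceil H^{2/5}T^{3/5}\rceil$.

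For the lower bound, take the instances of Theorem~\ref{thm:lower} with $\beta=1$ and $m=\lceil d^{2/5}T^{3/5}\rceil$. If the policy makes more than $m$ requests in expectation on one of them, its cost there exceeds $m$. Otherwise the proof of Theorem~\ref{thm:lower} applies, since it uses the budget only on those instances. It gives regret $\Omega(d^{2/5}T^{3/5})$. The case $d=1$ is the additive model with known $v^*$.
\end{proof}

\end{document}
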